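# Optimal Geodesic Curvature Constrained Dubins' Paths with Free Terminal Orientation on Surfaces of Variable Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the shortest path of a Dubins vehicle to a prescribed location, with the final heading left free, is studied on surfaces of variable curvature. Let $U$ bound the geodesic curvature of the path, and let $r=(1+U^2)^{-1/2}$. On the unit sphere, the optimal path was previously shown to be of type $CG$, $CC$, or a degenerate path of these for $r\le\frac{\sqrt3}{2}$, where $C$ is a tight turn and $G$ is a geodesic arc. Here, that theorem is extended to every complete oriented surface with Gaussian curvature $k\le K\le1$ and injectivity radius at least $\pi$. The parameter $r$ must satisfy two explicit inequalities, which read $r\le\frac12$, $r\le\frac1{\sqrt2}$, and $r\le\frac{\sqrt3}{2}$ for $k=0$, $\frac12$, and $1$. In this range, every optimal path is of type $CGCG$ or a degenerate path of the same. The spherical list remains sufficient except for final locations within distance $O\big(r((1-k)r^2)^{1/6}\big)$ of the start, so the spherical theorem is the case $k=1$. The bound of four segments is attained on every oblate spheroid for small $r$.

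## I. Introduction

A fixed-wing aircraft must keep moving and can change its heading only at a limited rate. It is therefore often modeled as a Dubins vehicle, which has unit speed and bounded path curvature. Dubins [1] determined the shortest planar paths between two configurations, and his result was later derived from Pontryagin's Maximum Principle (PMP) in [2], [3]. When only the final location is prescribed, the shortest planar path consists of a tight turn followed by either a line segment or an opposite turn [4].

On the unit sphere, the problem with a prescribed final configuration was treated for $r=\frac1{\sqrt2}$ in [5], for $r\le\frac12$ in [6], and for $r\le\frac{\sqrt3}2$ in [7]. Analytic constructions of candidate paths are given in [8]. The free terminal orientation problem was solved for $r\le\frac12$ in [9]. The closest work to the present one is that of Kumar, Darbha, Manyam, and Casbeer [10]. They showed that for $r\le\frac{\sqrt3}2$ the optimal path is $CG$, $CC$, or degenerate, where $C=L,R$ is a tight left or right turn and $G$ is a geodesic arc. For general surfaces, Chitour and Sigalotti [11], [12] studied when any two configurations can be joined by a path of arbitrarily small curvature.

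However, the arguments in [9], [10] use the symmetry of the sphere: every segment is a rotation, and consecutive completed turns have equal length. These properties already fail on the ellipsoid that models the Earth, where a tight turn need not close. In this article, they are replaced by comparison arguments that use only bounds on the Gaussian curvature. The main contributions are as follows:

1. Proving that an optimal path has at most four segments on any complete oriented surface with $k\le K\le1$ and injectivity radius at least $\pi$, for $r$ in the explicit range (2). For $k=1$, this is the whole range of [10].
2. Showing, under the same assumptions, that the optimal path is $CG$ when the final location is farther than a turning diameter, and is $CG$ or $CC$ outside a small neighborhood of the start.
3. Demonstrating that four segments are needed on every oblate spheroid for small $r$.
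4. Bounding the number of turns for any $r\in(0,1)$, provided that $k$ is close enough to $1$.

## II. Model for Dubins Vehicle on a Surface and Candidate Optimal Paths

Let $M$ be a smooth, complete, connected, oriented surface with Gaussian curvature $k\le K\le1$ and injectivity radius at least $\pi$. The constant $k$ may be negative. Every closed oriented surface has this form after scaling. If $K>0$, it suffices to scale to $\max K=1$, by Klingenberg's theorem [13].

The location $\mathbf X$, heading $\mathbf T$, and left normal $\mathbf N$ of the vehicle evolve with the arc length $s$ according to
$$\dot{\mathbf X}=\mathbf T,\qquad \nabla_{\mathbf T}\mathbf T=u\,\mathbf N,\qquad |u|\le U. \tag{1}$$
The segments $L$, $R$, $G$ correspond to $u=U,-U,0$. The initial configuration and the final location $\mathbf X_f$ are given. The infimum of the lengths of paths from a configuration to $\mathbf X_f$ is denoted by $V$, and the initial distance to $\mathbf X_f$ by $d_0$.

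The surface will be compared with the unit sphere and with the simply connected surface of constant curvature $k$, called the *model*. Let $\operatorname{sn}$ solve $\operatorname{sn}''+k\operatorname{sn}=0$ with $\operatorname{sn}(0)=0$, $\operatorname{sn}'(0)=1$. Define
$$\operatorname{cs}=\operatorname{sn}',\qquad \operatorname{ct}=\frac{\operatorname{cs}}{\operatorname{sn}},\qquad m(d)=\int_0^d\operatorname{sn},\qquad \sigma=\frac{Um}{\operatorname{sn}}.$$
Then $\operatorname{cs}=1-km$, $\operatorname{sn}^2=2m-km^2$, and $\sigma'=\sigma/\operatorname{sn}$. Further, let
$$r=\frac1{\sqrt{1+U^2}},\quad \rho=\arcsin r,\quad \bar r=\frac1{\sqrt{k+U^2}},\quad t=\frac r{\bar r},\quad \varepsilon=(1-k)r^2=1-t^2 .$$
Let $D$ be the diameter of a tight circle in the model, so that $\operatorname{ct}(D/2)=U$ and $\sigma(D)=1$. The range of $r$ considered is
$$\text{(a)}\ \ (1-k)r^2\le\tfrac14,\qquad\qquad \text{(b)}\ \ D+\rho\le\pi. \tag{2}$$
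Condition (2a) ensures that $\bar r$ and $D$ are defined, and that
$$\tfrac{\sqrt3}2\le t\le1,\qquad U\bar r<\tfrac2{\sqrt3},\qquad m(D)=2\bar r^2,\qquad 2\rho\le D\le\pi\bar r. \tag{3}$$
Moreover, $D\le2/U$ if $k\ge0$, and $D\le2\bar r$ if $k<0$.

For $k=0,\frac12,1$, condition (2) is equivalent to $r\le\frac12,\frac1{\sqrt2},\frac{\sqrt3}2$, respectively. For the Earth's ellipsoid, $k\approx0.987$, and (2) holds for $r\le0.86$. Condition (2) is assumed throughout, except in Proposition 13.

PMP [14] is now applied on the unit tangent bundle. Let $l_1$ generate the geodesic flow, let $l_0$ rotate the heading, and let $l_2=[l_0,l_1]$. Then $[l_0,l_2]=-l_1$ and $[l_1,l_2]=Kl_0$. Denote the Hamiltonian functions of $l_0,l_1,l_2$ by $\phi,h_1,h_2$. Along an optimal path, $-\lambda+h_1+u\phi\equiv0$ with $\lambda\in\{0,1\}$, and
$$\dot\phi=-h_2,\qquad \dot h_2=K\phi-uh_1,\qquad \dot h_1=uh_2.$$
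Hence,
$$\ddot\phi+(K+u^2)\phi=\lambda u,\qquad u=U\operatorname{sgn}\phi\ \text{ where }\phi\ne0. \tag{4}$$
As in [10], the free terminal orientation gives $\phi=0$ at the final point. A *double zero*, where $\phi=\dot\phi=0$, requires $\lambda=1$, since the covector would otherwise vanish.

A component of $\{\phi\neq0\}$ will be called a *turn*. A turn is *complete* if $\phi$ vanishes at both of its ends. Thus, every turn except possibly one starting at $s=0$ is complete.

On a complete turn, $\chi=|\phi|/U$ satisfies
$$\ddot\chi+\chi/\bar r^2\le\lambda\le\ddot\chi+\chi/r^2.$$
Measure $s$ from either end of the turn, and let $a=\dot\chi(0)\ge0$. Variation of constants gives
$$ar\sin\tfrac sr+\lambda r^2\big(1-\cos\tfrac sr\big)\le\chi(s)\le a\bar r\sin\tfrac s{\bar r}+\lambda\bar r^2\big(1-\cos\tfrac s{\bar r}\big) \tag{5}$$
on the turn. The left inequality holds for $s\le\pi r$ and the right one for $s\le\pi\bar r$.

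**Lemma 1.** *A complete turn has length at least $\pi r$. An optimal path is a finite concatenation of $C$ and $G$ segments, with $\phi\equiv0$ on the $G$ segments.*

*Proof.* The left side of (5) is positive for $0<s<\pi r$, since $(a,\lambda)\ne(0,0)$. This proves the first claim, and hence the number of turns is finite. On any remaining interval, $\phi\equiv0$ and $\lambda=1$, so (4) gives $u=0$. ∎

A path will be called *exceptional* if it is not of type $CG$, $CC$, or a degenerate path of these. The following theorem is the main result.

**Theorem 2.** *Let $M$ be as above and let (2) hold. Then an optimal path exists for every initial configuration and final location, and every optimal path has the following properties.*

1. *If $d_0>D$, it is of type $CG$ or a degenerate path of the same.*
2. *If $d_0\le D$, it is shorter than $7\bar r$, and is of type $CGCG$ or a degenerate path of the same. In a $CC$ path, the second segment has length at least $\pi r$. In an exceptional path, the last $C$ segment has length at least $\Lambda:=\pi r+2\bar r\arcsin t$.*
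3. *It can be exceptional only if $d_0\le c_0\,r\,\varepsilon^{1/6}$, where $c_0$ is an absolute constant.*
4. *If $k>0$, each $G$ segment has length at most $\pi/\sqrt k$.*

On the unit sphere $\varepsilon=0$, so no exceptional path is optimal, and the seven path types of [10] are obtained. On a general surface, the theorem lists the path types but does not count the paths of each type. The range (2) for $k<1$ and the exponent $\frac16$ are not claimed to be best possible. The number of segments, however, is best possible.

**Proposition 3.** *Suppose that $M$ is rotationally symmetric about $\mathbf X_f$, and that $K=K(\mathbf X_f)+\kappa d^2+O(d^4)$ with $\kappa>0$, where $d$ is the distance to $\mathbf X_f$. Then, for all sufficiently small $r$, there are initial configurations for which every optimal path is $CGCG$ with four nondegenerate segments.*

The hypothesis holds at a pole of every oblate spheroid. Theorem 2 is proved in Section IV and Proposition 3 in Section V. First, the lengths of complete turns are estimated for both values of $\lambda$.

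### A. Abnormal controls ($\lambda=0$)

**Lemma 4.** *For $\lambda=0$, a complete turn has length at most $\pi\bar r$, which is less than $\frac{3\pi}2r$.*

*Proof.* The right side of (5) vanishes at $s=\pi\bar r$, and $t>\frac23$. ∎

### B. Normal controls ($\lambda=1$)

For a complete turn of length $l$, the left side of (5), applied from the far end, gives
$$\chi(l-\pi r)\ge2r^2. \tag{6}$$

**Lemma 5.** *A complete turn with a double zero at one of its ends has length at least $\Lambda$, and $\frac{3\pi}2\bar r<\Lambda\le2\pi r$. In particular, this applies to a complete turn adjacent to a $G$ segment.*

*Proof.* For $a=0$, (5) gives $\chi(s)\le2\bar r^2\sin^2\frac s{2\bar r}$ for $s\le\pi\bar r$. By (6), $l-\pi r\ge2\bar r\arcsin t$. The bounds on $\Lambda$ follow from $\frac\pi3\le\arcsin t\le\frac\pi2t$ and $\frac{\sqrt3}2+\frac23>\frac32$. ∎

**Lemma 6.** *Let $l_1,l_2$ be the lengths of two successive complete turns. If $l_2\ge\frac{3\pi}2r$, then $l_1+l_2>7\bar r$.*

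*Proof.* By Lemma 4, $\lambda=1$. Choose units in which $\bar r=1$, so that $r=t$ and $l_2>4$. If the first turn ends at a double zero, Lemma 5 proves the claim. Otherwise, the two turns are adjacent and have the same slope $a$ at their junction.

Let $\chi_{\max}$ be the maximum of $\chi$ on the second turn. At distance $s\le\pi$ from the maximum point, variation of constants gives $\chi\le1+(\chi_{\max}-1)\cos s$. The turn extends at least to $s=2$ on one side, so $\chi_{\max}<3.41$. The left side of (5) at $s=\pi r/2$ then gives $a\le\chi_{\max}/t<4$.

On the first turn, measured from the junction, $\chi\le4s+s^2/2$. Since $2r^2\ge\frac32$, (6) gives $l_1-\pi r>\frac13$. Hence, $l_1+l_2>\frac52\pi t+\frac13>7$. ∎

## III. Construction of Alternate Paths

In this section, upper bounds on $V$ are derived by steering the vehicle so that it imitates a vehicle on the model or on the unit sphere. As in [4], [10], the construction depends on whether $\mathbf X_f$ lies inside a turning circle.

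Let $d$ be the distance to $\mathbf X_f$. Let $\theta\in[0,\pi]$ be the least angle between $\mathbf T$ and a minimizing geodesic to $\mathbf X_f$. The function $\theta$ is lower semicontinuous. By the first variation formula, the forward derivative of $d$ along a path is $-\cos\theta$.

For $0<d<\pi$, the minimizing geodesic is unique. Its signed angle $\psi$ is taken to be positive when $\mathbf X_f$ is to the left, so $\theta=|\psi|$. The geodesic curvature $A$ of the distance circle satisfies $\cot d\le A\le\operatorname{ct}d$ by the Hessian comparison theorem [13].

Paths will be traced backward. Along paths, a prime denotes the derivative with respect to the remaining length $\ell$. Then
$$d'=\cos\psi,\qquad \psi'=u-A\sin\psi. \tag{7}$$
Set $\delta=A-\cot d\ge0$ and $(x,y,z)=(\cos d,\ \sin d\cos\psi,\ \sin d\sin\psi)$. Equation (7) becomes
$$x'=-y,\qquad y'=x-vz,\qquad z'=vy,\qquad v:=u-\delta\sin\psi. \tag{8}$$
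These are the equations of a vehicle on the unit sphere with control $v$. Finally, define
$$w=x+Uz,\qquad \Theta=\arg(w+iy/r),\qquad \Delta(d)=\operatorname{ct}d-\cot d .$$

**Lemma 7.** *For $0<d\le D$, one has $\Delta\le2U$ and*
$$\cot d+U\sigma\ge\frac{U(1-\sigma^2)}{2\sigma}. \tag{9}$$
*Hence, $w\ge0$ when $\sin\psi\ge\sigma(d)$, and $w>0$ when $\sin\psi>\sigma(d)$.*

*Proof.* Let $I(d)=\int_0^d\operatorname{sn}\cdot\sin$. Differentiating $\operatorname{cs}\cdot\sin-\operatorname{sn}\cdot\cos$ shows that
$$\Delta=\frac{(1-k)I}{\operatorname{sn}d\,\sin d},\qquad\text{so that}\qquad \frac\Delta\sigma=\frac{(1-k)I}{Um\sin d}. \tag{10}$$
The ratio of the derivatives of $m\sin d$ and $I$ is $1+\sigma\cot d/U$. This ratio decreases on $(0,\pi)$, because $\operatorname{sn}d\ge\sin d$ and
$$\frac{\partial}{\partial d}(\sigma\cot d)=\frac\sigma{\sin^2d}\Big(\frac{\sin d\cos d}{\operatorname{sn}d}-1\Big)<0 .$$
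Therefore, $m\sin d/I$ decreases, and $\Delta/\sigma$ is nondecreasing.

The double angle formula gives $\operatorname{ct}d=\frac U{2\sigma}-\frac{k\sigma}{2U}$, and (2b) gives $\cot D\ge-U$. Thus,
$$\Delta(d)\le\sigma\Delta(D)\le\sigma\Big(\frac{3U}2-\frac k{2U}\Big).$$
Since $-k<U^2/4$ by (2a), it follows that $\Delta\le2U$. Subtracting the same bound from the expression for $\operatorname{ct}d$ gives (9). The last claim follows from $w=\sin d\,(\cot d+U\sin\psi)$. ∎

### A. Final location outside the turning circles of the model

Consider an $LG$ path in the model whose $G$ segment has length $\beta$, with $\beta<\pi/\sqrt k$ if $k>0$. On its $L$ segment, (7) holds with $u=U$ and $A=\operatorname{ct}d$. Therefore,
$$\operatorname{sn}d\,\sin\psi=U\big(m(d)-m(\beta)\big),\qquad m''=1-km-U^2\big(m-m(\beta)\big). \tag{11}$$
At the remaining length $\ell=\beta+\bar r\alpha$, it follows that
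$$m(d)=m(\beta)+\bar r\operatorname{sn}\beta\,\sin\alpha+\bar r^2\operatorname{cs}\beta\,(1-\cos\alpha). \tag{12}$$
The angle $\psi$ runs from $0$ to $\pi$ as $\alpha$ runs from $0$ to
$$\bar\alpha(\beta)=\pi+2\arctan(\bar r\operatorname{ct}\beta),\qquad \bar\alpha(0)=2\pi .$$
The distance $d$ increases up to $\alpha=\bar\alpha/2$ and then decreases back to $\beta$.

Let $\Sigma$ be the set of $(d,\psi)$ with $d>0$, $0\le\psi\le\pi$, and $\sin\psi\le\sigma(d)$, where $d<\pi/\sqrt k$ if $k>0$. For a point of $\Sigma$, (11) determines $\beta\ge0$. The pair $(m,m')=(m(d),\operatorname{sn}d\cos\psi)$ then determines the phase $\alpha\in[0,\bar\alpha(\beta)]$ in (12). Define
$$W(d,\psi)=\beta+\bar r\alpha,\qquad \Sigma^+=\Sigma\cap\{d\le D,\ \psi\le\tfrac\pi2\}.$$
The function $W$ is continuous, is smooth where $\beta>0$, and satisfies $W\ge d$.

**Lemma 8.** *For fixed $d$, the function $W$ is nondecreasing in $\psi$. Moreover, $W\le\pi\bar r$ on $\Sigma^+$, $W\le d+\bar r\bar\alpha(d)$ on $\Sigma$, and $W<7\bar r$ for $d\le D$. The function $\bar\alpha$ is decreasing, with $\bar\alpha(D)<\frac{3\pi}2$.*

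*Proof.* Regard (12) as a function of $\beta$ and $W$. Then
$$\partial_\beta m=U^2\bar r^2\operatorname{sn}\beta\,(1-\cos\alpha),\qquad \partial_Wm=\operatorname{sn}d\cos\psi.$$
For fixed $d$, (11) gives $U\operatorname{sn}\beta\,\partial_\psi\beta=-\operatorname{sn}d\cos\psi$. Hence, $\partial_\psi W=U\bar r^2(1-\cos\alpha)\ge0$.

For $d\le D$, the two angles with $\sin\psi=\sigma(d)$ have $\beta=0$. The corresponding values of $W$ are $\bar r\gamma$ and $\bar r(2\pi-\gamma)$ for some $\gamma\le\pi$. This proves the monotonicity and the bound on $\Sigma^+$. It also gives $W\le W(d,\pi)=d+\bar r\bar\alpha(d)$.

The function $\bar\alpha$ decreases because $\operatorname{ct}$ does. By (3), $\bar r\operatorname{ct}D=U\bar r-\frac1{2U\bar r}<1$, so $\bar\alpha(D)<\frac{3\pi}2$.

Finally, let $d\le D$. If $k\ge0$, then $W/\bar r\le\xi+\pi+2\arctan(1/\xi)$ with $\xi=d/\bar r\in(0,\pi]$. This function is convex and is less than $7$ at both ends. If $k<0$, then $W(d,\pi)$ is convex, since its derivative is $1-2/(1+U^2\operatorname{sn}^2d)$. Its end values are $2\pi\bar r$ and at most $(2+\frac{3\pi}2)\bar r$. ∎

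**Lemma 9.** *If $(d,\theta)\in\Sigma$, then $V\le W(d,\theta)$.*

*Proof.* Adjoin to $\Sigma$ the configurations with $d=0$ and, if $k>0$, those with $d=\pi/\sqrt k$. Set $W=d$ on them. In the latter case, $M$ is round by the maximal diameter theorem [13], and $\theta=0$. The resulting set $\mathcal S$ of configurations is closed, and $W(d,\theta)$ is lower semicontinuous on it.

Fix $\eta\in(0,1)$. It is claimed that from any configuration in $\mathcal S$ with $d>0$, a path of some length $s>0$ ends in $\mathcal S$ and reduces $W$ by at least $(1-\eta)s$. If $\theta=0$, the geodesic does so. Otherwise, assume by symmetry that the geodesic realizing $\theta$ is to the left. There are two cases.

*Case 1: $d<D$, or $d=D$ and $\theta\le\frac\pi2$.* Choose $u=U-(\operatorname{ct}d-A)\sin\psi$, which is admissible by Lemma 7. For a short time, $(d,\psi)$ then follows the model exactly, and $W$ decreases at unit rate.

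*Case 2: $d>D$, or $d=D$ and $\theta>\frac\pi2$.* The vehicle may be on the cut locus, so Calabi's barrier [15] is used. Let $\mathbf X_\nu$ be the point at distance $\nu$ from $\mathbf X_f$ on the geodesic realizing $\theta$. The function $\tilde d=\nu+\operatorname{dist}(\cdot,\mathbf X_\nu)$ is smooth near the vehicle and satisfies $\tilde d\ge d$, with equality at the vehicle. Its level curve there has curvature $\tilde A\le\operatorname{ct}(d-\nu)$.

Let $\tilde\psi$ be the angle associated with $\tilde d$, and apply $u=U$. For small $\nu$, at $s=0$,
$$\frac{d}{ds}W(\tilde d,\tilde\psi)=-1+\partial_\psi W\,(\tilde A-\operatorname{ct}d)\sin\theta\le-1+\frac\eta2 .$$
The Lipschitz function $d-\tilde d$ is nonpositive and is $o(s)$. Hence, its derivative exists and is nonpositive at arbitrarily small $s>0$. At such $s$, one has $\theta\le\tilde\psi$ and $d>D$. Thus,
$$W(d,\theta)\le W(d,\tilde\psi)=W(\tilde d,\tilde\psi)+o(s),$$
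which proves the claim.

Now consider all paths from the given configuration that end in $\mathcal S$ and reduce $W$ by at least $(1-\eta)$ times their length. Their lengths are bounded, so compactness and semicontinuity provide a longest one. By the claim, it must end at $\mathbf X_f$. Therefore, $V\le W/(1-\eta)$, and letting $\eta\to0$ completes the proof. ∎

### B. Final location inside a turning circle of the model

The remaining states form, up to reflection, the set
$$\mathcal D=\{(d,\psi):0<d<D,\ \sin\psi>\sigma(d)\}.$$

**Lemma 10.** *If $d\le D$, then $V<7\bar r$ and $V-d\le2\pi\bar r-c_1d^3/\bar r^2$, where $c_1>0$ is an absolute constant.*

*Proof.* On $\Sigma$, the first bound follows from Lemmas 8 and 9. For the second, let $\xi=d/\bar r\le\pi$. Then $\bar r\operatorname{ct}d\le1/\xi+1$, so $\bar\alpha(d)\le2\pi-2\arctan\frac\xi{1+\xi}$, which suffices.

In $\mathcal D$, choose $u=-U+\delta\sin\psi$. This is admissible, since $\delta\le\Delta\le2U$. Then $v=-U$ in (8), and $\Theta$ decreases at the rate $1/r$ in forward time. Further, $\dot\psi=U+\cot d\sin\psi>0$ by (2b). The quantity $z-Ux$ is constant and exceeds $-U$, so $d$ does not reach zero.

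While $\psi\le\frac\pi2$, the angle increases and $d$ decreases, so the state remains in $\mathcal D$. Since $w>0$ in $\mathcal D$, the state must eventually leave. It does so at a point $(d_e,\psi_e)\in\Sigma$ with $\psi_e>\frac\pi2$ and phase $-\Theta_e\in(-\frac\pi2,0)$. The orbit and $\mathcal D$ are both symmetric under $\psi\mapsto\pi-\psi$. Hence, the initial phase satisfies $|\Theta_0|\le\Theta_e$, and the initial distance satisfies $d\le d_e$.

At the exit point, $\beta=0$ and $\alpha=2\pi-\gamma$ for some $\gamma\in(0,\pi)$, with $d_e\le\bar r\gamma$. Equations (11) and (12) give $|\tan\psi_e|=U\bar r\tan\frac\gamma2$. Using (9),
$$\tan\Theta_e=\frac{|\cos\psi_e|}{r(\cot d_e+U\sin\psi_e)}\le\frac{2|\tan\psi_e|}{rU}=\frac2t\tan\frac\gamma2 .$$
By concavity of $\arctan$, $r\Theta_e\le\bar r\,g(\gamma)$, where $g(\gamma)=\arctan(2\tan\frac\gamma2)$. Lemma 9 now gives
$$V\le r|\Theta_0|+\bar r\,\big(2\pi-\gamma+g(\gamma)\big). \tag{13}$$

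With $\zeta=\tan\frac\gamma2$, one has $2g-\gamma=2\arctan\frac\zeta{1+2\zeta^2}\le\frac1{\sqrt2}$. Since $r|\Theta_0|\le\bar rg$, it follows that $V\le(2\pi+\frac1{\sqrt2})\bar r<7\bar r$.

For the second bound, note that $r|\Theta_0|\le d$. This is clear if $d\ge\pi r/2$, and otherwise $\tan|\Theta_0|\le(\tan d)/r\le\tan(d/r)$. The function $\gamma-g(\gamma)$ is positive on $(0,\pi]$ and is asymptotic to $\gamma^3/4$ at zero. It is therefore at least $c_1\gamma^3\ge c_1(d/\bar r)^3$, and (13) gives the claim. ∎

## IV. Non-optimality of Paths with Two Complete Turns

Consider an optimal path that contains a turn. Let $\ell_0$ be its length, and let $b\ge0$ be the length of its final $G$ segment, with $b=0$ if it ends in a turn. At each point of the path, $V=\ell$. It is first shown that the path cannot move away from $\mathbf X_f$, in backward time, faster than a model path.

**Lemma 11.** *If $b=0$, then $d\le D$ along the whole path. If $\ell_0-b>\frac{3\pi}2\bar r$, then $d_0\le D$.*

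*Proof.* Let $\beta>b$, with $\beta<\pi/\sqrt k$ if $k>0$. Let $B(\ell)$ and $\bar\psi(\ell)$ be the distance and the angle along the model path (12), where $B=\ell$ and $\bar\psi=0$ for $\ell\le\beta$. By (11), the maximum of $B$ exceeds $D$. Let $\ell_\beta$ be the point on the decreasing branch at which $B=\max\{\beta,D\}$, and keep $B$ constant for $\ell\ge\ell_\beta$. It is claimed that
$$d(\ell)\le B(\ell),\qquad 0\le\ell\le\ell_0. \tag{14}$$

This is clear for $\ell\le\beta$. If $\ell_0>\beta$, then $d(\beta)<\beta$, because the last portion of length $\beta$ is not a geodesic. Hence, $d(\beta)<B(\beta-\nu)$ for all small $\nu>0$. Suppose that $d(\ell)=B(\ell-\nu)$ for a first $\ell>\beta$. Comparing left derivatives there gives
$$\theta\le\bar\psi(\ell_1),\qquad \ell_1=\min\{\ell-\nu,\ell_\beta\}.$$
Either $\bar\psi(\ell_1)\le\frac\pi2$ or $d\ge D$, so $(d,\theta)\in\Sigma$. Lemmas 8 and 9 then give $\ell=V\le\ell_1<\ell$, a contradiction. Letting $\nu\to0$ proves (14).

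If $b=0$, let $\beta\to0$. By (12), $\max B\to D$, which proves the first statement.

For the second statement, it is first shown that $\ell_\beta\le\beta+\frac{3\pi}2\bar r$. This is immediate if $\bar\alpha(\beta)\le\frac{3\pi}2$. Otherwise, $\beta<D$ by Lemma 8, so $\operatorname{sn}\beta\ge Um(\beta)$. The value $\alpha=\frac{3\pi}2$ lies on the decreasing branch, where (12) and (3) give
$$m=\bar r^2+U^2\bar r^2m(\beta)-\bar r\operatorname{sn}\beta\le\bar r^2+U\bar r(U\bar r-1)m(\beta)<2\bar r^2=m(D).$$
This proves the bound on $\ell_\beta$.

Letting $\beta\downarrow b$ in (14) now yields $d_0\le\max\{b,D\}$. If $k>0$ and $b\ge\pi/\sqrt k$, the same inequality follows from the Bonnet–Myers theorem. If $d_0>D$, then $d_0\le b$, and Lemmas 8 and 9 give $\ell_0\le b+\frac{3\pi}2\bar r$. This contradicts the hypothesis. ∎

**Lemma 12.** *An optimal path cannot end with two adjacent complete turns of opposite directions if the last turn is shorter than $\frac{3\pi}2r$.*

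*Proof.* By symmetry, let the turns be $R$ and then $L$. By Lemma 11, $d\le D$ throughout, so (7) and (8) apply. For $\ell>0$, the values $d=0$ and $\psi=0$ cannot occur, since a geodesic would then be shorter. Near $\ell=0$, (8) gives $\psi>0$.

It is first shown that $0<\psi<\pi$ and $w\ge0$ at the junction of the turns. On the $L$ turn, define $J=Ux+z$ and $E=\operatorname{sn}d\,\sin\psi-Um(d)$. Then
$$J'=-\delta y\sin\psi,\qquad E'=(\operatorname{ct}d-A)\operatorname{sn}d\,\sin\psi\cos\psi. \tag{15}$$

*Step 1: $\psi$ does not reach $\frac\pi2$ before $\ell=\pi r$.* Until it does, $J\le J(0)=U$. Thus, $z\le U(1-x)$, and so $xz\le U(1-x^2)$. Let $p=x-Uz$ and $\Omega=\arg(p+iy/r)$. From (8),
$$r\Omega'=1+\delta\sin\psi\,\frac{xz-U(1-x^2)}{p^2+y^2/r^2}\le1 .$$
When $\psi=\frac\pi2$, one has $J=\cos(d-\rho)/r$. The bound $J\le U$ then gives $d\ge2\rho$, so $p<0$ and $\Omega=\pi$. Since $\Omega(0)=0$, the claim follows.

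*Step 2: $\psi$ needs a length of at least $\pi r/2$ to pass from $\frac\pi2$ to $\pi$.* Note that $D<\frac\pi2+\rho$. For $\rho>\frac\pi4$, this follows from (2b). For $\rho\le\frac\pi4$ and $k\ge0$, it follows from $D\le2\tan\rho$. For $k<0$, it follows from $D\le2\bar r$ and $r<\frac12$.

Hence, $J>0$ whenever $\psi=\frac\pi2$. While $\frac\pi2<\psi<\pi$, both $x$ and $J$ are nondecreasing, so $J$ remains positive. This means that $\cot d>-\sin\psi/U$, and therefore $\psi'\le U+\sin^2\psi/U$. The claim follows from
$$\int_{\pi/2}^\pi\frac{d\psi}{U+\sin^2\psi/U}=\frac{\pi r}2 .$$
By Steps 1 and 2, $0<\psi<\pi$ at the junction.

*Step 3: $w\ge0$ on the $L$ turn.* One has $E=0$ at $\ell=0$, and $E\ge0$ whenever $\psi=\frac\pi2$, since $d\le D$. By (15), $E\ge0$ whenever $\psi\le\frac\pi2$, and Lemma 7 then gives $w\ge0$.

On an interval with $\psi>\frac\pi2$, write $w=(1-U^2)x+UJ$. If $U\le1$, this expression is nondecreasing and starts from a nonnegative value. If $U>1$, it is positive for $x<0$, while $w=x+Uz\ge0$ for $x\ge0$.

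*Step 4: the $R$ turn.* Here, $\psi'\le-(U+\cot d\sin\psi)\le0$ by (2b). Hence, $\psi$ stays in $(0,\pi)$, and once $(d,\psi)$ enters $\Sigma^+$, it remains there.

Suppose that it never enters $\Sigma^+$. Then $(w,y)\ne(0,0)$, by Lemma 7. From (8),
$$r\Theta'=1+\delta\sin\psi\,\frac{\sin^2d\,(U+\cot d\sin\psi)}{w^2+y^2/r^2}\ge1 .$$
By Step 3, $|\Theta|\le\frac\pi2$ at the junction. The turn has length at least $\pi r$, so $\Theta$ attains $\frac\pi2$. There, $w=0$ and $\psi<\frac\pi2$, so the state lies in $\Sigma^+$ by Lemma 7. This contradicts the supposition.

Consequently, the $R$ turn begins in $\Sigma^+$, where $V\le\pi\bar r$. However, the remaining length there is at least $2\pi r>\pi\bar r$. ∎

*Proof of Theorem 2.* By Lemmas 9 and 10, $V$ is finite. An optimal path therefore exists by Filippov's theorem [14].

If the path has no complete turn, it is $CG$ or degenerate. Otherwise, its last turn is complete. Either $b=0$, or Lemma 5 gives $\ell_0-b>\frac{3\pi}2\bar r$. In both cases, Lemma 11 gives $d_0\le D$. This proves statement 1.

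Let $d_0\le D$, so that $\ell_0<7\bar r$ by Lemma 10. Suppose that the path has at least two complete turns. By Lemma 6, the last one is shorter than $\frac{3\pi}2r$. By Lemma 5, neither of its ends is a double zero. Hence, it ends the path and is directly preceded by an opposite complete turn, which contradicts Lemma 12.

Thus, at most one turn is complete. It can be preceded only by a $CG$ path and followed only by a $G$ segment. If the path is exceptional, the complete turn is adjacent to a $G$ segment. Lemmas 1 and 5 now give statement 2.

For statement 3, it may be assumed that $\varepsilon$ is below a small absolute constant, since $d_0\le\pi\bar r$. All implied constants below are absolute. An exceptional path contains an arc of a turn of length $\Lambda=\bar r(2\pi-O(\sqrt\varepsilon))$. Apply (8) to this arc, with its own endpoint in place of $\mathbf X_f$.

If $\delta$ were zero, $(x,y,z)$ would move at unit speed on a circle of length $2\pi r$. It would stay within $2\rho\le\frac{2\pi}3$ of $(1,0,0)$, and end within $2\pi r-\Lambda$ of that point. The perturbation of the velocity has norm at most $\Delta\sin d$. While $d\le\frac{3\pi}4$, (10) bounds this by $(1-k)d^2=O(\varepsilon)$.

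The unperturbed flow consists of rotations, so the accumulated error is $O(\varepsilon r)$. In particular, $d$ does remain below $\frac{3\pi}4$. The ends of the arc are therefore $O(\sqrt\varepsilon\,r)$ apart, and the triangle inequality gives
$$\ell_0-d_0\ge\bar r\big(2\pi-O(\sqrt\varepsilon)\big).$$
Comparison with Lemma 10 yields $(d_0/\bar r)^3=O(\sqrt\varepsilon)$, which is statement 3.

Finally, a geodesic longer than $\pi/\sqrt k$ admits a smooth variation, supported in its interior, that decreases its length. Small variations satisfy the curvature bound. This proves statement 4. ∎

**Remark.** On the unit sphere, a final $L$ turn of length exactly $\pi r$ begins at $(D,\frac\pi2)\in\Sigma^+$. By Step 4, any preceding $R$ segment also lies in $\Sigma^+$, where $V\le\pi r$. Hence, the second arc angle of an optimal $CC$ path exceeds $\pi$, as stated in [10].

The same constructions give a weaker conclusion for larger radii.

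**Proposition 13.** *Assume (2a), and replace (2b) by $D<\pi$ and $\Delta(D)\le2U$. For any given $r\in(0,1)$, these conditions hold when $k$ is close enough to $1$. Then statement 1 of Theorem 2 remains valid, and an optimal path has at most $1+2(n+2)/t$ turns, where*
$$n=\lceil D/(4q)\rceil,\qquad q=\pi-\rho-D/2>0.$$

*Proof.* For $k=1$, one has $D=2\rho<\pi$ and $\Delta=0$, so the conditions hold for nearby $k$. Lemmas 8, 9, and 11 use (2b) only through $D<\pi$ and $\Delta\le2U$ on $(0,D]$. The latter follows from the monotonicity of $\Delta/\sigma$. Hence, statement 1 is unaffected.

In $\mathcal D$, the controls used in Lemmas 9 and 10 remain admissible. The first moves the state around a closed orbit of period $2\pi\bar r$, which meets $\psi=\frac\pi2$ at distances $a\le D/2$ and $D-a$, half a period apart. Use it to reach $(a,\frac\pi2)$.

The second control, applied for a length $\pi r$, either leaves $\mathcal D$ or arrives at $(D+2q-a,\frac\pi2)$. It must leave if $a\le2q$. If it does not leave, half a period of the first control leads to $(a-2q,\frac\pi2)$. Thus, the boundary of $\mathcal D$, where $W\le2\pi\bar r$, is reached within $n$ such rounds.

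Together with Lemma 8, this gives $V\le2\pi\bar r(n+2)$ for $d\le D$. Every turn after the first has length at least $\pi r$, which proves the bound. ∎

## V. Proof for Proposition 3

In this section, it is shown that the vehicle can gain by first moving away from $\mathbf X_f$, in order to turn around where the surface is more curved.

*Proof.* Let $h=1/U$ be small, and rescale the metric so that $U=1$. Let $2\pi f(d)$ be the length of the circle of radius $d$ about $\mathbf X_f$. Define $F=\int_0^df$ and $Z=f\sin\psi$, and write $f^2=P(F)$. Since $P_{FF}=-2K$,
$$P(F)=2F-k_0F^2-\mu F^3+O(h^6),\qquad k_0=O(h^2),\qquad \mu=\tfrac23\kappa h^4 .$$
This expansion holds with derivatives on bounded intervals. From (7),
$$\dot F^2=P-Z^2,\qquad \dot Z=u\dot F,\qquad \ddot F=\tfrac12P_F-uZ. \tag{16}$$
For small $c\ge0$, let $F_+(c)$ be the root of $P=(F-c)^2$ near $2$, and define
$$\Phi(c)=2\int_0^{F_+(c)}\frac{dF}{\sqrt{P(F)-\max\{0,F-c\}^2}} .$$
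This is the length of a $GLG$ loop that leaves $\mathbf X_f$ radially, starts turning at $F=c$, and returns radially.

*Step 1: $\Phi(c_*)<\Phi(0)$ for some small $c_*>0$.* Let $\Pi(c)$ be the period of $F$ on the indefinitely continued turn $Z=F-c$. On this turn,
$$\ddot F+(1+k_0)F=1+c-\tfrac32\mu F^2+O(h^6).$$
Expand about the equilibrium, which is $1+c+O(h^2)$. The squared frequency increases by $3\mu(1+c)+O(h^6)$, and the quadratic term does not change the period to first order. Thus, in $C^1$,
$$\Pi(c)=\frac{2\pi}{\sqrt{1+k_0}}-3\pi\mu(1+c)+O(h^6).$$
Hence, $\Pi$ has a negative derivative at $c=0$ for small $h$.

The quantities $\Phi$ and $\Pi$ differ only in the time spent in $F<c$. In both motions, $\ddot F=1+O(c)$ there, and $|\dot F|$ runs between $0$ and $\sqrt{P(c)}$. Therefore, $\Phi(c)-\Pi(c)=O(c^{3/2})$, and the claim follows.

*Step 2: shape of an optimal path.* Choose the initial configuration with $F=Z=F_0$ and $\dot F>0$. A single left turn reaches $\mathbf X_f$, so $V\le\Phi(0)=2\pi+O(h^2)$. It is claimed that, for all small $h$ and $F_0$, the function $F$ increases along any optimal path to a maximum near $2$, and then decreases to $0$.

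Consider any sequence of optimal paths with $h,F_0\to0$. Near $\mathbf X_f$, (16) gives $\ddot F>0$, so the paths leave a fixed neighborhood of $\mathbf X_f$. A subsequence converges in $C^1$ to a planar curve with coinciding endpoints, curvature at most $1$, and length $l\in(0,2\pi]$.

Projecting this curve on the tangent at its midpoint, as in Schur's classical argument, gives $0\ge\int_{-l/2}^{l/2}\cos s\,ds$. Hence, $l=2\pi$, and equality forces both halves to be semicircles. Since the endpoints coincide, the curve is a unit circle.

Consequently, all segments other than turns in the direction of this circle have total length $o(1)$. If two $C$ segments have this direction, the path is exceptional, and the later one has length at least $\Lambda\to2\pi$. In either case, one turn covers all but $o(1)$ of the path.

Since $F\to1-\cos s$ in $C^1$, the derivative $\dot F$ can vanish only near $s=0,\pi,2\pi$. By (16), $\ddot F>0$ near $0$ and $2\pi$, and $\ddot F<0$ near $\pi$. This proves the claim.

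*Step 3: identification of the path.* Fix a small $h$. For an optimal path with maximum $F_{\max}$, set $c=F_{\max}-\sqrt{P(F_{\max})}$. By (16), $Z$ is a $1$-Lipschitz function of $F$ on each of the two monotone parts. Further, $|Z|=F_{\max}-c$ at the maximum and $Z=0$ at the end. Hence, $c\ge0$, and
$$|Z|\ge\max\{2F_0-F,\ 0,\ F-c\}\ \text{ outward},\qquad |Z|\ge\max\{0,\ F-c\}\ \text{ inward}. \tag{17}$$
The length of the path is $\int|dF|/\sqrt{P-Z^2}$, which is therefore at least $\Phi(c)-O(\sqrt{F_0})$.

For any small $c>2F_0$, equality in (17) is realized by an admissible $RGLG$ path of length $\Phi(c)+O(\sqrt{F_0})$. Using this path with $c_*$ shows that the optimal value of $c$ satisfies
$$\Phi(c)\le\Phi(c_*)+O(\sqrt{F_0}).$$
By Step 1 and the continuity of $\Phi$, the optimal $c$ stays away from $0$ as $F_0\to0$. Thus, $c>2F_0$ for small $F_0$.

The $RGLG$ path with this same $c$ is admissible, so optimality forces equality in (17). Since $u=dZ/dF$, the optimal path is $CGCG$ with four nondegenerate segments. ∎

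## VI. Conclusion

In this paper, the free terminal orientation problem for a Dubins vehicle was studied on complete oriented surfaces with $k\le K\le1$ and injectivity radius at least $\pi$. For $r$ satisfying (2), the optimal path was shown to be $CGCG$ or a degenerate path of the same. It reduces to $CG$ for final locations farther than $D$, and to $CG$ or $CC$ outside a neighborhood of the start that vanishes on the unit sphere. All four segments occur on oblate spheroids for small $r$. The largest range of $r$ for which four segments suffice when $k<1$ remains open.
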